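# A Characterization of Probabilistic Inference at All Thresholds at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic inductive inference machine identifies each total recursive function $f$ with some probability $p(f)$. Pitt showed that, once a threshold $1/(n+1)$ is fixed, success with probability above it can be traded for probability $1/n$, for frequency $1/n$, or for a team of $n$ deterministic machines. We ask what a single simulation can guarantee on all functions when it is given no threshold.

For both the EX and BC criteria, we show that an effective monotone rule $p\mapsto g(p)$ for new success probabilities can always be attained iff $g$ is a dual feasible function in the sense of bin packing. The same holds for rules which combine several machines. We then find the exact cost of making each of Pitt's simulations independent of the threshold. Rounding probabilities up to the form $1/n$ costs the factor $1.691\ldots$, and nesting the teams costs the factor $1/\ln 2$. Passing to frequency costs nothing for BC and exactly the factor $2$ for EX. Fixed countable mixtures of deterministic machines cannot preserve any constant fraction of the probability.

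## 1. Introduction

### 1.1. Overview

An inductive inference machine (IIM) reads the values of a total recursive function $f$ and guesses programs for it. It *BC-identifies* $f$ if almost all of its guesses are correct. It *EX-identifies* $f$ if, in addition, almost all of them are the same.

Pitt [10] proved that three relaxations of these criteria coincide. If $1/(n+1)<p\le 1/n$, then a class is identifiable with probability $p$ iff it is identifiable with frequency $p$, a notion due to Podnieks [12], iff it is identifiable by a team of $n$ machines. Smith [14] had shown that these classes grow strictly with $n$. In particular, the probability $p$ can be raised for free to
$$\mathrm{round}(p)=1/\lfloor 1/p\rfloor .$$

A machine, however, does not have one probability of success. It has a probability $p(f)$ for each $f$. Pitt's simulations must be told $n$. They promise nothing for functions below the threshold, and only $1/n$ for functions far above it. Can one machine round up every $p(f)$? Can the team for $n+1$ be obtained by adding a member to the team for $n$? Are probability and frequency interchangeable function by function?

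Our main theorem determines how success probabilities can be reshaped. Call $g$ *attainable* if every probabilistic IIM can be replaced by one which identifies each $f$ with probability at least $g(p(f))$. For nondecreasing, lower semicomputable $g$, and for either criterion, $g$ is attainable iff
$$p_1+\dots+p_r\le 1\quad\text{implies}\quad g(p_1)+\dots+g(p_r)\le 1 .$$
This condition defines the *dual feasible* functions used for lower bounds in bin packing [6, 9]. Theorem 11 proves the characterization for any finite number of given machines. The collapse of the probabilistic hierarchy between its breakpoints, and its strictness at them, are the case in which $g$ has a single step.

The models which agree at each fixed threshold separate when all thresholds are considered together. In the following table, $p$ stands for $p(f)$.

| Simulation by | Guarantee on all $f$ at once | Limitation | Theorems |
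|---|---|---|---|
| a probabilistic IIM | probability $\mathrm{round}(p)/1.691\ldots$ | the constant is optimal | 13 |
| nested teams | a success among the first $\lfloor 1/(2^p-1)\rfloor$ members | no threshold can be improved without worsening another | 15, 16 |
| BC frequency | frequency $p$ | the models are equivalent | 17 |
| EX frequency | frequency $p/2$ | the constant is optimal | 18, 19 |
| a countable mixture | positive probability if $p>0$ | no bound $cp$ with $c>0$ | 20 |

The closest earlier work is that of Pitt, and of Pitt and Smith [11], who treat teams with several required successes and teams of probabilistic machines. The EX case $p>1/2$ is also due to Wiehagen, Freivalds and Kinber [15]. Later work includes one-sided error [7], asymmetric teams [2], and list identification of languages [5]; see [1] for a survey. These results fix a threshold or a finite team in advance. The one function-by-function comparison known to us is Theorem 60 of [10], which says that some probabilistic IIM is not dominated by any *finite* mixture of deterministic IIMs.

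There are two tools. Section 2 replaces a probabilistic IIM by strategies indexed by $t\in(0,1)$, in such a way that the strategies succeeding on $f$ include an *interval* of length $p(f)$. Section 3 gives one diagonalization which reduces each lower bound to a counting argument. The constants $1.691\ldots$ and $1/\ln 2$ are known from harmonic bin packing [8] and from de Bruijn and Erdős's problem of placing points on a circle [3], and we use combinatorial ideas from both.

### 1.2. Notation

We fix an acceptable numbering $\phi_0,\phi_1,\dots$ of the partial recursive functions. The letter $f$ ranges over total recursive functions, $f|s$ is the sequence $f(0),\dots,f(s-1)$, and $f'$ is the halting problem relative to $f$. As in [10],
$$GOOD=\{e:\phi_e=f\},\qquad WRONG=\{e:\text{for some }x,\ \phi_e(x)\text{ halts with a value other than }f(x)\},$$
where $f$ is understood from the context. ID stands for either EX or BC.

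Vectors are added and compared coordinatewise, and $\mathbf 1=(1,\dots,1)$. We write $u\prec p$ if, for every coordinate $l$, either $u_l<p_l$ or $u_l=0$. We take $\sup\emptyset=0$ and $\mathrm{round}(0)=0$.

### 1.3. Preliminary Definitions

A deterministic IIM $N$ is a total recursive map from finite sequences to indices. Its guesses on $f$ are $N(f|0),N(f|1),\dots$. A probabilistic IIM also receives, along with $f|s$, the first $s$ terms of a sequence of fair coin tosses.

**Definition 1:** $P^{\rm ID}_M(f)$ is the probability that $M$ ID-identifies $f$. For deterministic $N$, the *lower frequency* of a set $A$ of indices is
$$\liminf_k \tfrac1k\,|\{s<k:N(f|s)\in A\}|.$$
$F^{\rm BC}_N(f)$ is the lower frequency of $GOOD$. $F^{\rm EX}_N(f)$ is the largest lower frequency of a single element of $GOOD$.

We describe a guarantee by a list of promises of the form "if the old probability exceeds $u$, then the new one is at least $q$."

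**Definition 2:** A *clause* is a pair $(u,q)$ with $u\in[0,1]^d$ and $q\in[0,1]$ rational. A set $S$ of clauses defines the *rule*
$$g(p)=\sup\{q:(u,q)\in S,\ u\prec p\},\qquad p\in[0,1]^d .$$
The rule is *effective* if $S$ can be chosen recursively enumerable (r.e.). In that case $g_s$ is the rule defined by the clauses enumerated within $s$ steps.

The rules are exactly the nondecreasing lower semicontinuous functions from $[0,1]^d$ to $[0,1]$. For example, round is defined by the clauses $(1/(n+1),1/n)$. If $u\prec p$ and $\liminf_s x_s\ge p$, then $u\prec x_s$ for almost all $s$. Hence
$$\liminf_s x_s\ge p\quad\text{implies}\quad \liminf_s g(x_s)\ge g(p).\tag{1}$$
For an effective rule, (1) also holds with $g_s(x_s)$ in place of $g(x_s)$.

**Definition 3:** Let $g$ be a rule.

- $g$ is *ID-attainable* if for all probabilistic IIMs $M_1,\dots,M_d$ there is a probabilistic IIM $N$ such that $P^{\rm ID}_N(f)\ge g(P^{\rm ID}_{M_1}(f),\dots,P^{\rm ID}_{M_d}(f))$ for every $f$.
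- $g$ is *dual feasible* if $\sum_j g(p^j)\le1$ for every finite list of vectors with $\sum_j p^j\le\mathbf 1$.
- $g$ is *superadditive* if $g(p+p')\ge g(p)+g(p')$ whenever $p+p'\le\mathbf 1$.

We build EX machines by means of a form of Shoenfield's limit lemma [13].

**Lemma 4:** Let $\Phi$ be a procedure which may consult $f'$ and an auxiliary sequence $\omega$. From $f|s$ and the first $s$ terms of $\omega$ one can compute a guess, in such a way that the guesses converge to the output of $\Phi$ whenever $\Phi$ halts.

**Proof:** Run $\Phi$ for $s$ steps. Answer a halting question positively iff the computation in question halts within $s$ steps using only $f|s$. Guess $0$ if $\Phi$ does not finish or needs more of $\omega$. A halting run of $\Phi$ asks finitely many questions, and for large $s$ all of them are answered correctly. □

## 2. Intervals of Deterministic Strategies

### 2.1. Sources of Guesses

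The following notion lets us treat probability and frequency together.

**Definition 5:** A *source* $\mu$ computes from $f|k$ an explicitly given probability distribution $\mu_k$ on indices, with finite support and rational values. Put $\nu(e)=\liminf_k\mu_k(\{e\})$, so that $\sum_e\nu(e)\le1$. The *BC-weight* of $f$ is $\liminf_k\mu_k(GOOD)$. The *EX-weight* of $f$ is $\sum_{e\in GOOD}\nu(e)$.

The source of a probabilistic IIM $M$ gives the distribution of its guess on $f|k$. By Fatou's lemma, for every set $A$,
$$\liminf_k\mu_k(A)\ \ge\ \Pr[\text{almost all guesses of }M\text{ lie in }A].\tag{2}$$
Thus the ID-weight of $f$ is at least $P_M^{\rm ID}(f)$. The source of a deterministic IIM $N$ gives the empirical distribution of its guesses so far. Here the ID-weight of $f$ is at least $F^{\rm ID}_N(f)$.

**Definition 6:** A *name* of a real $t$ is a nonincreasing sequence $t_1,t_2,\dots$ of rationals converging to $t$. A *tunable IIM* computes its guess from $f|s$ and $t_1,\dots,t_s$. It *ID-identifies $f$ at $t$* if it does so with every name of $t$.

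If $D$ is tunable and $t$ is a computable real, then a recursive name of $t$ turns $D$ into a deterministic IIM, which we denote by $D^t$.

**Theorem 7:** Let $\mu^1,\dots,\mu^d$ be sources and let $h$ be an effective superadditive rule. There is a tunable IIM $D$ with the following property. For each $f$, with vector of ID-weights $p$, there is an open interval $J_f\subseteq(0,1)$ of length $h(p)$ such that $D$ ID-identifies $f$ at every $t\in J_f$.

When we apply the theorem to one source without mentioning $h$, we mean $h(p)=p$. The machines $D^{i/(n+1)}$, $1\le i\le n$, then give the following form of the simulations in [10, 11].

**Corollary:** For each source and each $n$ there are $n$ deterministic IIMs such that every $f$ of ID-weight $p$ is ID-identified by at least $(n+1)p-1$ of them.

In proving the theorem for a given $f$, we may assume that $h(p)>0$.

### 2.2. The BC Case

A member of Pitt's BC team cancels a quota of wrong programs and then holds a threshold vote. Both the quota and the threshold depend on $n$. We instead count each cancelled program as voting for *every* value, so that only one parameter is needed.

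For a set $A$ of indices, let $v_k(A)=h(\mu^1_k(A),\dots,\mu^d_k(A))$. Define $v_{k,s}(A)$ in the same way from $h_s$.

> **Machine $D$, on $f|s$ and $t_1,\dots,t_s$**
>
> 1. Let $X_s$ be the set of $e<s$ such that, for some $x<s$, $\phi_e(x)$ halts within $s$ steps with a value other than $f(x)$.
> 2. Call a level $k\le s$ *open* if $v_{k,s}(X_s)\le t_s$.
> 3. Guess the program which, on input $x$, searches for an open level $k$ and a value $y$ such that $v_k(X_s\cup\{e:\phi_e(x)=y\})>t_s$, and outputs the first $y$ found.

The condition in step 3 is r.e., since $h$ is an effective rule and the supports are finite.

**Proof of Theorem 7 for BC:** Let $w=\limsup_k v_k(WRONG)$ and $J_f=(w,w+h(p))$. By (1), $\liminf_k v_k(GOOD)\ge h(p)$. By superadditivity,
$$v_k(WRONG)+v_k(GOOD)\le v_k(WRONG\cup GOOD)\le1 .\tag{3}$$
Hence $J_f\subseteq(0,1)$. Fix a name of some $t\in J_f$.

We first show that late guesses never output a wrong value. Since $t>w$, only finitely many levels have $v_k(WRONG)>t$. For each of these, $v_{k,s}(X_s)$ tends to $v_k(WRONG)$ while $t_s$ tends to $t$, so the level is open for only finitely many $s$. Thus for large $s$, every open level has $v_k(WRONG)\le t\le t_s$. If $y\ne f(x)$, the set in step 3 is contained in $WRONG$, and so $y$ is not output.

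We next show that late guesses are total. By (3) and the definition of $w$, some level $k$ satisfies
$$v_k(WRONG)<t<v_k(WRONG\cup GOOD).$$
This level is open for all $s\ge k$. For large $s$, the set $X_s$ contains every element of $WRONG$ in the supports at level $k$, and $t_s<v_k(WRONG\cup GOOD)$. For such $s$ and every $x$, the level $k$ and the value $y=f(x)$ satisfy the condition in step 3. □

### 2.3. The EX Case

Here we adapt Pitt's method of collecting limiting guesses until their weight passes a threshold. The guesses are merged by the race of Case and Smith [4].

**Lemma 8:** Uniformly from $f'$ one can compute indices $e_1,e_2,\dots$ and $R_0,R_1,\dots$, and rational vectors $0=x_0\le x_1\le\cdots$ with limit $x_\infty\le\mathbf 1$, such that the following holds. If the vector $p$ of EX-weights is nonzero, then there is a least $j^*$ with $e_{j^*}\in GOOD$, and

1. $x_\infty-x_{j^*-1}\ge p$;
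2. $R_j\in GOOD$ for all $j\ge j^*$.

**Proof:** Let $\nu^l$ be the function $\nu$ of the source $\mu^l$. For rational $q$, the statement $q<\nu^l(e)$ says that there are a rational $q'>q$ and a $k_0$ with $\mu^l_k(\{e\})\ge q'$ for all $k\ge k_0$. So the true statements of this form can be enumerated from $f'$.

Keep a lower bound for each $\nu^l(e)$, initially $0$. At step $j$, use the $j$th statement to raise the corresponding bound if possible, and let $e_j$ be the index which that statement concerns. Let coordinate $l$ of $x_j$ be the sum of the current bounds for $\nu^l$. Each bound converges to its true value, and no bound for a correct index is raised before step $j^*$. This gives the existence of $j^*$ and part 1.

Membership in $WRONG$ is decidable from $f'$. Let $R_j$ run in parallel those of $e_1,\dots,e_j$ which are not in $WRONG$, and return the first answer. It never returns a wrong value, and it is total if $j\ge j^*$. □

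**Proof of Theorem 7 for EX:** Obtain $D$ by Lemma 4 from the following procedure: find the least $j\ge1$ with $h_j(x_j)>t_j$, and output $R_j$.

Superadditivity gives $h(0)=0$, so $p\neq0$. Let $w=h(x_{j^*-1})$ and $J_f=(w,w+h(p))$. By part 1 of Lemma 8, $w+h(p)\le h(x_\infty)\le 1$.

Let $t\in J_f$. The search halts, because $\liminf_j h_j(x_j)\ge h(x_\infty)>t$ by (1). It cannot halt at any $j<j^*$, because there $h_j(x_j)\le w<t\le t_j$. So its output is correct. □

## 3. Machines Which Are Hard to Simulate

We use self-describing functions, as in [4, 14]. Fix a pairing function. A value $f(x)=2+\langle j,e\rangle$ with $x\ge1$ is called a *declaration of $e$ for $j$*. The deterministic IIM $L_j$ guesses the index most recently declared for $j$, or $0$ if there is none.

A *table* is a finite list $p^1,\dots,p^r$ of dyadic vectors in $[0,1]^d$ with sum at most $\mathbf 1$. Number the tables effectively. For $1\le l\le d$, the probabilistic IIM $H_l$ reads $f(0)$ as the number of a table, and then imitates $L_j$ with probability $p^j_l$. With the remaining probability it always guesses $0$. When $d=1$ we write $H$ for $H_1$. For $r$ a power of $2$, the *uniform table of size $r$* is $1/r,\dots,1/r$.

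The diagonalization can be pictured as a game against machines $N_1,\dots,N_n$. We keep correct the $L_j$ whose numbers lie in a window, and we may move either end of the window to the right. The opponents commit themselves one at a time. An opponent is lost once the window has moved entirely past the place where it committed.

**Definition 9:** Fix $n$ and $r$. An *entry* is a pair $(i,z)$, with $1\le i\le n$ and $z$ an index. It *mentions* $i$ and *carries* $z$. A *history* is a finite sequence of entries which mention distinct numbers.

A *schedule* is a recursive map assigning to each history $\alpha$ a nonempty *window* $\{a(\alpha),\dots,b(\alpha)\}\subseteq\{1,\dots,r\}$, such that neither end decreases when an entry is appended. The *position* of an entry of $\alpha$ is $b(\beta)$, where $\beta$ is the part of $\alpha$ preceding that entry. The entry is *live* if its position is at least $a(\alpha)$.

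**Lemma 10:** For all deterministic IIMs $N_1,\dots,N_n$, every schedule, and every number $\kappa$, there are a total recursive $f$ with $f(0)=\kappa$ and a history $\alpha$ such that:

1. $L_j$ EX-identifies $f$ for every $j$ in the window of $\alpha$.
2. If $N_i$ ID-identifies $f$, then a live entry of $\alpha$ mentions $i$.
3. If ID = EX, then for every entry $(i,z)$ of $\alpha$, the guesses of $N_i$ on $f$ converge to $z$.

**Proof:** By the recursion theorem, we may use an infinite recursive list of distinct indices whose functions are defined by the construction itself.

The construction maintains a finite sequence $\sigma$, initially consisting of $\kappa$ alone, and a history $\beta$, initially empty. Some numbers $j$ have a *current* index $e_j$. The part of a current $\phi_{e_j}$ defined so far is always an initial segment of $\sigma$. We write $\lambda_b$ for the greatest length of these parts over $j\le b$.

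> **Stage $s$**
>
> 1. For each $j\le b(\beta)$ without a current index, take an unused index as $e_j$ and append its declaration for $j$ to $\sigma$. Append $0$ to $\sigma$. For each $j$ in the window of $\beta$, extend $\phi_{e_j}$ to all of $\sigma$.
> 2. Call an entry $(i,z)$ of position $b$ *exposed* if either
>    - (A) for some $x$ with $\lambda_b\le x<|\sigma|$, program $N_i(\sigma|x)$ halts on input $x$ within $s$ steps; or
>    - (B) ID = EX, and $N_i(\sigma|x)\ne z$ for some $x$ with $x_0\le x\le|\sigma|$, where $x_0$ was the length of $\sigma$ when the entry was appended.
>
>    If some entry is exposed, take the first one, and let $b$ be its position. If (A) holds, take such an $x$ and replace $\sigma$ by $\sigma|x$ followed by a value in $\{0,1\}$ different from the program's output. In either case, delete this entry and all later entries, and discard the current indices $e_j$ with $j>b$.
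> 3. If no entry was exposed and $\beta$ has fewer than $n$ entries, append an entry $(i,N_i(\sigma))$. On successive occasions when an entry is appended to this same history, choose the numbers $i$ not mentioned in it in cyclic order.

Step 2 never shortens $\sigma$ below $\lambda_b$, so the indices which remain current still agree with $\sigma$. We also have the following.

(∗) Suppose that the history is $\beta$ and $\sigma=\tau$ after step 1 of some stage. Until an entry of $\beta$ is deleted, $\tau$ remains an initial segment of $\sigma$ and $e_1,\dots,e_{b(\beta)}$ remain current.

This holds because $\lambda_{b(\beta)}=|\tau|$ at that moment, and all entries after $\beta$ have position at least $b(\beta)$.

An index $e_j$ is created only at the first stage, or when the last entry of the history $\beta$ has just raised the right end of the window to $j$ or beyond. It is discarded as soon as an entry of that $\beta$ is deleted. So by (∗), while $e_j$ is current, it is the last index declared for $j$ in $\sigma$.

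Let $\alpha$ be the longest history which is an initial segment of the history at the start of almost every stage. It exists because histories have length at most $n$. From now on consider only stages after $\alpha$ has become permanent.

The history equals $\alpha$ at the start of infinitely many stages. Otherwise the entry following $\alpha$ would eventually never be deleted, contradicting maximality. At these stages, step 1 extends the functions in the window of $\alpha$ to the same, longer and longer, sequences. They are therefore all equal to one total recursive function $f$. Their indices are the last ones declared in $f$ for their respective numbers, which proves part 1.

By (∗), each initial segment of $f$ is an initial segment of $\sigma$ at almost all stages. No entry of $\alpha$ is exposed by (B), so part 3 holds.

For part 2, suppose first that $i$ is mentioned by an entry of $\alpha$ with position $b<a(\alpha)$. Every later window lies to the right of $b$, so $\lambda_b$ is constant. If $N_i$ identified $f$, then program $N_i(f|x)$ would halt on $x$ for some $x\ge\lambda_b$. The entry would eventually be exposed by (A), which is impossible.

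Suppose next that $\alpha$ does not mention $i$. Then infinitely often an entry $(i,z)$ is appended to $\alpha$ and later deleted as the first exposed entry. At the time of appending, $\sigma=f|x_0$ and $\lambda_{b(\alpha)}=x_0$, and these numbers $x_0$ tend to infinity. After the deletion the history is $\alpha$ again, so the resulting $\sigma$ is an initial segment of $f$. A deletion by (A) thus gives an incorrect guess $N_i(f|x)$ with $x\ge x_0$. A deletion by (B) alone gives a change of guess after $x_0$, and occurs only if ID = EX. Hence $N_i$ does not ID-identify $f$. □

## 4. Relationship Between Attainable and Dual Feasible Rules

**Theorem 11:** For an effective rule $g$, the following are equivalent:

1. $g$ is EX-attainable.
2. $g$ is BC-attainable.
3. $g$ is dual feasible.

Moreover, let $g$ be any rule, effective or not, which is not dual feasible. Then no probabilistic IIM $N$ satisfies
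$$P_N^{\rm BC}(f)\ge g\big(P^{\rm EX}_{H_1}(f),\dots,P^{\rm EX}_{H_d}(f)\big)\quad\text{for all }f.\tag{4}$$

To prove the theorem we need an effective version of the usual superadditive closure.

**Lemma 12:** Every effective dual feasible rule $g$ is bounded above by an effective superadditive rule $h$.

**Proof:** Let $S$ be an r.e. set defining $g$. Let $S'$ consist of all finite sums $(\sum u^j,\sum q^j)$ of clauses of $S$, with repetition allowed, for which $\sum u^j\prec\mathbf 1$. For such a sum there are vectors $p^j$ with $u^j\prec p^j$ and $\sum p^j\le\mathbf 1$. Therefore $\sum q^j\le\sum g(p^j)\le1$, and $S'$ is an r.e. set of clauses.

Let $h$ be its rule. Since $u\prec p$ implies $u\prec\mathbf 1$, we have $h\ge g$. Since $u\prec p$ and $u'\prec p'$ imply $u+u'\prec p+p'$, the rule $h$ is superadditive. □

**Proof of Theorem 11:** Assume 3. Apply Theorem 7 to the sources of $M_1,\dots,M_d$ and the rule $h$ of Lemma 12. Let $N$ read its coin tosses $c_1,c_2,\dots$ as the binary expansion of a uniformly distributed real $t$, and run $D$ with the name $t_s=0.c_1\dots c_s+2^{-s}$. It succeeds whenever $t\in J_f$. The weights are at least the success probabilities, and $h\ge g$ is nondecreasing. This proves 1 and 2.

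Each of 1 and 2 implies (4) for some $N$, since EX-identification implies BC-identification. It remains to prove the final assertion.

Suppose that $g$ is not dual feasible and that (4) holds. By (1), a violating list of vectors may be rounded down to a table $p^1,\dots,p^r$ whose values $q_j=g(p^j)$ still have sum greater than $1$. We may assume that every $q_j$ is positive. Choose $n$ so large that the numbers $k_j=\lceil(n+1)q_j\rceil-1$ are positive and have sum greater than $n$. Let $N_1,\dots,N_n$ be the BC machines which the corollary to Theorem 7 gives for the source of $N$.

Use the schedule which starts with the window $\{1\}$, and moves from $\{j\}$ to $\{j+1\}$ as soon as $k_j$ entries have position $j$. It never needs to leave $\{r\}$, because $\sum k_j>n$. Thus a history with window $\{j\}$ has fewer than $k_j$ live entries.

Apply Lemma 10 with $\kappa$ the number of our table. We obtain $f$ and $j$ such that $L_j$ EX-identifies $f$, while fewer than $k_j$ of the $N_i$ BC-identify $f$. The first fact and (4) give $P_N^{\rm BC}(f)\ge q_j$. So at least $k_j$ of the $N_i$ BC-identify $f$, a contradiction. □

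For the rest of the paper, $d=1$. For $0<\delta<1/2$, let $g^\delta(p)$ be $0$ for $p\le\delta$, be $p$ for $\delta<p\le1-\delta$, and be $1$ for $p>1-\delta$. Up to endpoints, this is one of the families of Fekete and Schepers [6].

**Corollary:** For either criterion:

1. The only attainable rule with $g(p)\ge p$ for all $p$ is the identity.
2. For rational $\delta$, the rule $g^\delta$ is attainable.
3. An attainable rule which equals $1$ on $(1-\delta,1]$ equals $0$ on $[0,\delta)$.

**Proof:** Parts 1 and 3 follow from $g(p)+g(1-p)\le1$. For part 2, consider a list with sum at most $1$. If one term exceeds $1-\delta$, then $g^\delta$ vanishes on all the others. Otherwise $g^\delta$ increases no term. □

For example, every success probability above $0.9$ can be made $1$ without lowering any probability in $(0.1,0.9]$. Any rule which does so must give up all guarantees below $0.1$.

Some effectiveness hypothesis is necessary in Theorem 11. For real $\delta<p<\delta'<1/2$ we have $g^\delta(p)+g^{\delta'}(1-p)>1$, so no machine attains both $g^\delta$ and $g^{\delta'}$ for $H$. Hence only countably many of these dual feasible rules are attainable.

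We now return to Pitt's rounding. Let $n_1=1$ and $n_{i+1}=n_i(n_i+1)$, and put
$$\gamma=\sum_i\frac1{n_i}=1+\frac12+\frac16+\frac1{42}+\dots=1.691\ldots$$

**Theorem 13:** For $0<c\le 1$, the rule $c\cdot\mathrm{round}$ is ID-attainable iff $c\le1/\gamma$.

**Proof:** The rule $\mathrm{round}/\gamma$ is effective. By Theorem 11, it suffices to show that $\gamma$ is the supremum of $\sum_j\mathrm{round}(p_j)$ over lists with sum at most $1$. This calculation is familiar from bin packing [8], and we include it for completeness.

We have $\sum_{i\le k}1/(n_i+1)=1-1/n_{k+1}<1$. Taking $p_i$ slightly above $1/(n_i+1)$ therefore gives the value $\sum_{i\le k}1/n_i$.

Conversely, we show by induction on the length of the list that, for every $i$, a list with sum at most $1/n_i$ has value at most $\sum_{k\ge i}1/n_k$. If some term exceeds $1/(n_i+1)$, it contributes $1/n_i$. The other terms have sum below $1/n_{i+1}$, and the induction hypothesis applies. If no term exceeds $1/(n_i+1)$, then $\mathrm{round}(p_j)\le p_j(n_i+2)/(n_i+1)$ for each $j$. The value is then at most
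$$\frac{n_i+2}{n_i(n_i+1)}=\frac1{n_i}+\frac1{n_{i+1}}.\qquad\square$$

## 5. Relationship Between Probabilistic and Nested Team Inference

**Definition 14:** A *nested team* is a uniformly recursive sequence $N_1,N_2,\dots$ of deterministic IIMs. The *ID-rank* of $f$ is the least $n$ such that $N_n$ ID-identifies $f$, or $\infty$ if there is none.

If Pitt's teams could be nested, a function identified with probability $p$ would have rank at most $\lfloor1/p\rfloor$. We show that the correct bound is larger.

### 5.1. Simulation by Nested Teams

**Theorem 15:** For every probabilistic IIM $M$ there is a nested team in which every $f$ with $p=P^{\rm ID}_M(f)>0$ has ID-rank at most
$$\left\lfloor\frac1{2^p-1}\right\rfloor<\frac1{p\ln2}.$$
Equivalently, the rank is at most $n$ whenever $p>\log_2\frac{n+2}{n+1}$.

**Proof:** Take $D$ from Theorem 7, and let $N_i=D^{t}$, where $t$ is the fractional part of $\log_2(2i+1)$. This is the sequence of de Bruijn and Erdős [3].

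The odd parts of $n+1,\dots,2n+1$ are $1,3,\dots,2n+1$ in some order. So modulo $1$, the first $n$ points together with $0$ are the numbers $\log_2k$ for $n+1\le k\le2n+1$. They cut $[0,1]$ into pieces of lengths $\log_2\frac{k+1}{k}$, the largest of which is $\log_2\frac{n+2}{n+1}$. If $J_f$ is longer than this, it contains one of the first $n$ points. □

### 5.2. Optimality of the Simulation

**Theorem 16:** Let $N_1,N_2,\dots$ be any sequence of deterministic IIMs, and put
$$\rho_m=\sup\{P_H^{\rm EX}(f):\ f\text{ has BC-rank greater than }m\}.$$
Then $\rho_n+\rho_{n+1}+\dots+\rho_{2n}\ge1$ for every $n\ge1$.

The thresholds of Theorem 15 meet all of these inequalities with equality, since
$$\sum_{m=n}^{2n}\log_2\frac{m+2}{m+1}=1.$$
Thus none of them can be lowered unless another is raised. Pitt's thresholds already fail at $n=1$, where $1/2+1/3<1$.

The proof adapts the counting argument of [3]. We play in rounds, and widen the window in each round until one of the first $n$ machines commits. At most $n$ rounds can end in this way.

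**Proof:** Suppose that the sum is less than $1$. Let $r$ be a power of $2$ so large that the integers $s_m=\lfloor r\rho_m\rfloor+1$ satisfy $s_n+\dots+s_{2n}\le r$. Note that $s_n\ge\dots\ge s_{2n}$.

We define a schedule for $N_1,\dots,N_{2n}$. During a round the left end of the window is fixed, and in the first round it is $1$. The size of the window is $s_{i-1}$, where $i$ is the least number mentioned by an entry of the current round. If the round has no entries yet, take $i=2n+1$. An entry mentioning a number at most $n$ ends the round instead of changing the size. The next round then begins immediately to the right of the old window. The live entries are exactly those of the current round.

We check that the windows stay within $\{1,\dots,r\}$. A history has at most $n+1$ rounds. The last size reached in a round is either $s_{2n}$, or $s_{i-1}$ for some $i\in\{n+1,\dots,2n\}$ mentioned in that round. No number is mentioned twice, and $s_{2n}$ is the smallest size. So the sizes sum to at most $s_n+\dots+s_{2n}\le r$.

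Apply Lemma 10 with ID = BC and the uniform table of size $r$. Let $i$ be the number which determines the size of the window of $\alpha$. No live entry mentions a number below $i$, so $f$ has rank greater than $i-1$. But $P_H^{\rm EX}(f)\ge s_{i-1}/r>\rho_{i-1}$, a contradiction. □

**Corollary:** The bound in Theorem 15 cannot be replaced by $c/p+O(1)$ for any $c<1/\ln2$.

**Proof:** For $M=H$, such a bound gives $\rho_m\le c/(m-O(1))$. The sums in Theorem 16 would then have upper limit at most $c\ln2<1$. □

## 6. Frequency Identification

### 6.1. BC Frequency Identification

For BC, the equivalence of probability and frequency holds function by function.

**Theorem 17:**

1. For every deterministic $N$ and either criterion, there is a probabilistic $M$ with $P_M^{\rm ID}(f)\ge F_N^{\rm ID}(f)$ for all $f$.
2. For every probabilistic $M$ there is a deterministic $N$ such that, for all $f$ and $A$, the lower frequency of $A$ is at least the probability that almost all guesses of $M$ lie in $A$. In particular, $F^{\rm BC}_N(f)\ge P_M^{\rm BC}(f)$.

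**Proof:** For part 1, apply Theorem 7 to the source of $N$, and choose $t$ uniformly as in the proof of Theorem 11.

For part 2, a *pass* through level $k$ lists the $2^k$ guesses of $M$ on $f|k$, one for each string of tosses. After an arbitrary first guess, $N$ makes $k$ passes through level $k$, for $k=1,2,\dots$ in turn. The fraction of such a pass lying in $A$ is $\mu_k(A)$. The pass is preceded by at least $(k-1)2^{k-1}$ guesses, so an unfinished pass is negligible in the limit. The lower frequency of $A$ is therefore at least $\liminf_k\mu_k(A)$, and (2) applies. □

It follows that Theorem 11 also characterizes the effective rules by which BC frequencies can be transformed.

### 6.2. EX Frequency Identification

EX frequency counts the occurrences of one program. A probabilistic IIM may spread its success over many programs, as Pitt remarks in Section 3.2.2 of [10]. We show that half of this probability can always be gathered on a single program, and in general no more.

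**Theorem 18:** For every probabilistic $M$ there is a probabilistic $M'$ which, on every $f$, converges to some one correct index with probability at least $\frac12P_M^{\rm EX}(f)$. Hence there is a deterministic $N$ with $F_N^{\rm EX}(f)\ge\frac12P_M^{\rm EX}(f)$ for all $f$.

The idea is to use a new race $R_j$ only after the previous one has been refuted. There is then a last race in use, and it collects weight both from before and from after its creation.

**Proof:** Apply Lemma 8 to the source of $M$. The complement of $GOOD$ can be enumerated uniformly from $f'$, since $f'$ decides for each $e$ and $x$ whether $\phi_e(x)$ halts with value $f(x)$.

Define *checkpoints* as follows. Put $y_0=0$. Let $y_{k+1}$ be the least $j>y_k$, if there is one, such that all of $e_1,\dots,e_{y_k}$ appear within $j$ steps of this enumeration. The set of checkpoints is decidable from $f'$. Obtain $M'$ by Lemma 4 from the following procedure.

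> **Machine $M'$**
>
> 1. Use the tosses to determine a fair bit and an independent uniform $t\in(0,1)$.
> 2. Search for $j$ with $x_{j-1}<t<x_j$.
> 3. If the bit is $0$, search for the least checkpoint $y\ge j$. If it is $1$, take the greatest checkpoint $y<j$.
> 4. Output $R_y$.

Suppose that $P_M^{\rm EX}(f)>0$. The checkpoint $y_k$ has a successor iff $y_k<j^*$. So there is a last checkpoint $y_K$, and $y_{K-1}<j^*\le y_K$. In particular, $R_{y_K}$ is correct.

For irrational $t$, the procedure outputs $R_{y_K}$ if the bit is $0$ and $x_{y_{K-1}}<t<x_{y_K}$. It also does so if the bit is $1$ and $x_{y_K}<t<x_\infty$. These events have total probability
$$\tfrac12(x_\infty-x_{y_{K-1}})\ \ge\ \tfrac12(x_\infty-x_{j^*-1})\ \ge\ \tfrac12P_M^{\rm EX}(f).$$
The second assertion follows from part 2 of Theorem 17. □

**Theorem 19:** For $M=H$, neither assertion of Theorem 18 holds with a constant $c>1/2$ in place of $1/2$.

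**Proof:** Either assertion would give a source such that every $f$ has a correct index $e$ with $\nu(e)\ge c\,P_H^{\rm EX}(f)$. We may take $c$ rational. Choose a power of two $r\ge2$ with $c(2-1/r)>1$. Put $\theta(s)=cns/r-1$, where $n$ is so large that $\theta(1)>0$ and, for $1\le y\le r$,
$$\theta(y-1)+\theta(r)+\theta(r-y)=cn(2-1/r)-3>n.\tag{5}$$

The pairs $(e,k)$ with $k\ge1$ and $k/n<\nu(e)$ can be enumerated from $f'$ without repetition, and there are at most $n$ of them. By Lemma 4, for each $i\le n$ there is a deterministic $N_i$ which converges to the first coordinate of the $i$th pair whenever that pair exists. Thus
$$\text{if }P_H^{\rm EX}(f)\ge s/r,\text{ then at least }\theta(s)\text{ of the }N_i\text{ converge to the same correct index.}\tag{6}$$

We define a schedule with two phases. In the first phase the window is $\{1,\dots,b\}$, starting with $b=1$. After each new entry, increase $b$ repeatedly, as long as $b<r$ and some index is carried by at least $\theta(b)$ entries. If then $b=r$ and some index is carried by at least $\theta(r)$ entries, let $X$ be the least such index. Let $y$ be the position of the first entry carrying $X$. The second phase now begins, and the window is $\{y+1,\dots,r\}$ from here on.

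At least $\theta(y-1)$ entries precede the first entry carrying $X$. This is trivial if $y=1$, and otherwise holds because $b$ had already been raised past $y-1$. If $y=r$, there would be at least $\theta(r-1)+\theta(r)$ entries, which exceeds $n$ by (5). So $y<r$, and the schedule is well defined.

Apply Lemma 10 with ID = EX and the uniform table of size $r$. Let $s$ be the size of the window of $\alpha$. By (6) and the three parts of that lemma, some correct index $Z$ is carried by at least $\theta(s)$ live entries of $\alpha$. The first phase leaves no history in this condition. So $\alpha$ is in the second phase, and $s=r-y$.

The first entry carrying $X$ is not live. Its machine converges to $X$ but does not identify $f$, so $X\ne Z$. Every live entry comes after this entry. We thus have three disjoint sets of entries:

- at least $\theta(y-1)$ entries preceding the first one which carries $X$;
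- at least $\theta(r)$ entries carrying $X$;
- at least $\theta(r-y)$ live entries carrying $Z$.

By (5), $\alpha$ has more than $n$ entries, a contradiction. □

## 7. Restricted Choice Probabilistic IIMs

Pitt calls a probabilistic IIM *restricted choice* if it draws one of finitely many deterministic IIMs according to a fixed distribution. We strengthen his Theorem 60 by allowing countably many choices and the loss of any constant factor.

**Theorem 20:** Let $N_1,N_2,\dots$ be deterministic IIMs with weights $w_i\ge0$ of sum at most $1$. For every $c>0$ there is an $f$ such that the machines which BC-identify $f$ have total weight less than $c\,P_H^{\rm EX}(f)$.

**Proof:** Choose $k\ge1$ with $\sum_{i>k}w_i<c/4$. Then choose a power of two $r\ge2k$, and $n$ with $\sum_{i>n}w_i<c/(2r)$.

Use the schedule for $N_1,\dots,N_n$ which starts at $\{1\}$, and moves from $\{j\}$ to $\{j+1\}$ when the machines mentioned at position $j$ have total weight at least $c/(2r)$. It is recursive, since it depends only on which of finitely many sequences of numbers has been mentioned.

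The schedule never needs to leave $\{r\}$. Otherwise there would be $r$ disjoint groups of machines, each of weight at least $c/(2r)$. At least $r/2$ of them would avoid $N_1,\dots,N_k$, contradicting the choice of $k$.

Lemma 10, with the uniform table of size $r$, now gives an $f$ with $P_H^{\rm EX}(f)\ge1/r$. The successful machines among the first $n$ have total weight below $c/(2r)$, and so do all the remaining machines together. □

The loss can nevertheless be made to grow very slowly as $p$ tends to $0$. Let $\epsilon_1,\epsilon_2,\dots$ be a recursive sequence of positive rationals with sum at most $1$. Given $M$, take $D$ from Theorem 7, and for each $j$ and $0<i<2^j$ give $D^{i/2^j}$ the weight $\epsilon_j2^{-j}$. If $p=P^{\rm ID}_M(f)>0$ and $2^j\ge2/p$, then $J_f$ contains at least $p2^j-1\ge p2^{j-1}$ of the points $i/2^j$. The mixture therefore identifies $f$ with probability at least
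$$\frac p2\sum_{j:\ 2^j\ge2/p}\epsilon_j .$$
Up to a constant factor, these tail sums can be made to vanish as slowly as any prescribed recursive sequence of rationals decreasing to $0$.
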